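# An Error Plateau in Communication-Efficient Approximate Gradient Coding When Most Workers Straggle

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient coding replicates data across workers so that a parameter server (PS) can estimate a gradient without waiting for all of them. In the communication-efficient model of Munim and Ramamoorthy, the partial gradients are cut into $m$ blocks and each worker returns one real linear combination of blocks. We ask how much replication $\gamma$ this model needs when an adversary decides which fraction $\alpha$ of the workers responds. We fix $m$, let the number of workers grow, and then let $\alpha\to0$. Put $\ell=\ln(1/\alpha)$.

For $m=1$, replication $O(1/\alpha)$ gives any fixed accuracy. We prove that this fails for every $m\ge2$. Throughout the range $1\ll\alpha\gamma\ll\ell/\ln\ell$, the optimal normalized error is $1-1/m+o(1)$, so no scheme does asymptotically better than discarding all blocks but one. The lower bound allows any number of data subsets, any assignment and any coefficients. If the coefficients have bounded dynamic range, it extends to $\alpha\gamma\ll\ell$. We construct schemes of dynamic range at most two that reach any fixed accuracy with $\gamma=O(\ell/\alpha)$. This determines the replication needed for a fixed error below $1-1/m$ up to a constant factor for bounded dynamic range, and up to a factor $O(\ln\ell)$ in general.

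## I. Introduction

In distributed training, the PS needs the sum of the gradients of $k$ data subsets at each iteration. Two things delay it: some of the $n$ workers are slow, and the vectors that the others send are long. Gradient coding [2] handles the first problem by assigning each subset to $\gamma$ workers. Communication-efficient gradient coding [3] also uses this redundancy to shorten each message by a factor $m$. Munim and Ramamoorthy [1] combined short messages with approximate recovery, and gave several constructions and a worst-case lower bound.

Suppose that a fraction $\alpha$ of the workers responds. An average subset is then held by $\tau=\alpha\gamma$ responding workers. For $m=1$, block designs have normalized error at most $1/(1+\tau)$, however small $\alpha$ is [5]. For general $m$, each subset contributes $m$ unknown blocks, so one might expect $\tau\gg m$ to suffice for a small error.

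In this work we show that it does not. A large constant $\tau$ lets the PS recover one block of the gradient accurately. Recovering any fixed fraction of a second block requires $\tau$ to grow almost logarithmically in $1/\alpha$. Once $\tau$ is a large multiple of $\ln(1/\alpha)$, all blocks can be recovered accurately. Table I summarizes the results.

**Table I.** Worst-case normalized error for fixed $m\ge2$, with $\ell=\ln(1/\alpha)$. The constructions assume $\gamma\mid n$. The lower bounds take $n\to\infty$ and then $\alpha\to0$.

| Result | Scope | Range of $\tau=\alpha\gamma$ | Error |
|---|---|---|---|
| Proposition 1 | Construction that encodes one block | Any | $\le 1-\frac1m+\frac1{m(1+\tau)}$ |
| Theorem 1 | Construction of dynamic range $\le2$ | $\ge2m\lceil\varepsilon^{-1}\ln(11/\alpha)\rceil$ | $\le\varepsilon$ |
| Theorem 2 | All schemes in the model of [1] | $o(\ell/\ln\ell)$ | $\ge1-\frac1m-o(1)$ |
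| Theorem 3 | Dynamic range $\le\alpha^{-1/(2m)}$ | $o(\ell)$ | $\ge1-\frac1m-o(1)$ |

Section II reviews earlier work and Section III defines the model. Section IV gives the constructions. Section V proves the lower bound, which is our main result. Section VI derives the optimal replication and Section VII concludes. The Appendix treats bounded dynamic range.

## II. Background, Related Work and Summary of Contributions

**Exact recovery.** Tolerating $s$ stragglers with communication reduction factor $m$ requires replication $s+m$, and this suffices [2], [3].

**Approximate recovery.** If a small $\ell_2$ error is allowed, the replication can be independent of $n$ for a fixed straggler fraction [4]. We study how it depends on that fraction.

### A. Discussion of Related Work

For $m=1$, codes for adversarial stragglers have been built from expanders [4], [6], block designs [5] and sparsification [7]. The model with $m>1$ that we use is from [1]. Later work considers heterogeneous random stragglers [8] and ring all-reduce [9].

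The closest converse is [1, Theorem 2], which extends an argument of [4]. It states that some set of $s$ stragglers causes error at least
$$\max_{h\in[m]}\ h\cdot\min\Big\{k,\Big\lfloor\frac{k(s+m-h)}{n\delta}\Big\rfloor\Big\},$$
where $\delta$ is the number of subsets per worker. After normalization by $mk$, this is at most $1/\delta$ whenever $n-s\ge m$.

Two other converses count the subsets that no responding worker holds. The bound of [10] gives a normalized error of at most $e^{-\tau}$. The degree bound for dispersers [11] gives $\delta=\Omega(\ell)$, which implies $\tau=\Omega(\ell)$ only when $k=O(\alpha n)$. Counting lost subsets cannot prove our result, because under the assignment of Proposition 1 every responding set holds all but a fraction $1/(1+\tau)$ of the data.

We use several known ideas.

- We apply the Bourgain–Tzafriri restricted invertibility theorem in the form due to Spielman and Srivastava [12].
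- The row scaling in Lemma 4 is a regularized block version of the leverage-score reweighting of Cohen et al. [13], and is related to Forster's transform [14].
- The choice of a maximal subfamily in Theorem 2 follows the usual route to spread set systems, as in [15].
- A statement of a similar kind to Lemma 4(b), in which many vectors concentrate on one small coordinate set, appears in the study of sparse sketches [16].
- The Appendix uses a leave-one-out count in the style of [17]. Theorem 1 uses the classical link between matchings and generic rank [18].

### B. Main contributions

We prove a lower bound that depends on the replication but not on $k$, and that separates $m=1$ from every $m\ge2$. In the range $1\ll\tau\ll\ell/\ln\ell$ it gives the exact limit $1-1/m$ of the optimal error. In the same range, the earlier bounds above tend to zero when $k$ is large. We know of no previous separation of this kind.

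We also show that the diagonal post-multiplication method of [1] has nearly optimal replication as $\alpha\to0$, for fixed $m$ and a fixed error below $1-1/m$. For this it must be applied to a randomly weighted disperser with few data subsets. Among schemes of bounded dynamic range, it is then optimal up to a constant factor.

## III. Problem Formulation

We follow [1]. Each of the $k$ partial gradients in $\mathbb R^d$ is cut into $m$ blocks, and these blocks form the columns of $\mathbf Z\in\mathbb R^{(d/m)\times mk}$. A scheme is a matrix $\mathbf B\in\mathbb R^{mk\times n}$ with columns $\mathbf b_i$. Worker $i$ sends $\mathbf Z\mathbf b_i$. The PS wants $\mathbf{ZF}$, where $\mathbf F=\mathbf I_m\otimes\mathbf 1_k$.

For $\mathbf x\in\mathbb R^{mk}$ and $j\in[k]$, the *component* $\mathbf x(j)\in\mathbb R^m$ consists of the entries $j,k+j,\dots,(m-1)k+j$. Thus every component of $\mathbf{Fe}$ equals $\mathbf e$. Restricting $\mathbf x$ to a subset of $[k]$ means setting its other components to zero.

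Let $A_i=\{j:\mathbf b_i(j)\ne\mathbf 0\}$. The scheme has computation load $\delta$ if $|A_i|\le\delta$ for all $i$. With $f=n-s\ge1$ responding workers, put
$$\alpha=\frac fn,\qquad \gamma=\frac{n\delta}k,\qquad \tau=\alpha\gamma=\frac{f\delta}k.$$
For a regular assignment, $\gamma$ is the replication factor. The lower bounds do not assume regularity.

*Definition 1:* For a set $\mathcal F\subseteq[n]$ of responding workers, let $\mathbf P_{\mathcal F}$ be the orthogonal projection onto the span of $\{\mathbf b_i:i\in\mathcal F\}$. The approximation error is
$$\mathrm{Err}_{\mathcal F}(\mathbf B)=\min_{\mathbf R}\|\mathbf B_{\mathcal F}\mathbf R-\mathbf F\|_F^2=\sum_{h=1}^m\big(k-\|\mathbf P_{\mathcal F}\mathbf F\mathbf e_h\|^2\big),\tag{1}$$
where $\mathbf e_1,\dots,\mathbf e_m$ is any orthonormal basis of $\mathbb R^m$. The *worst-case normalized error* is $\max_{|\mathcal F|=f}\mathrm{Err}_{\mathcal F}(\mathbf B)/(mk)$.

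Each subset that no responding worker holds contributes $m$ to the error. Hence
$$\mathrm{Err}_{\mathcal F}(\mathbf B)\ge m\Big(k-\Big|\bigcup_{i\in\mathcal F}A_i\Big|\Big)\ge(1-\tau)mk\qquad(|\mathcal F|=f).\tag{2}$$

*Definition 2:* A scheme has *dynamic range* at most $\rho\ge1$ if $\|\mathbf b_i(j)\|\le\rho\|\mathbf b_i(j')\|$ for all $i$ and all $j,j'\in A_i$.

*Example 1:* The first method of [1] takes an assignment matrix $\mathbf A\in\mathbb R^{k\times n}$ and diagonal matrices $\mathbf D_1,\dots,\mathbf D_m$, and sets
$$\mathbf B^T=[\mathbf D_1\mathbf A^T\mid\cdots\mid\mathbf D_m\mathbf A^T].\tag{3}$$
Then $\mathbf b_i(j)=\mathbf A(j,i)\mathbf d_i$, where $\mathbf d_i=(\mathbf D_h(i,i))_{h\in[m]}$. If $\mathbf A$ is binary, the dynamic range is one. If every $\mathbf d_i$ lies in $\{\pm1\}^m$ and $\alpha\le2^{1-m}$, some $f$ of the $\mathbf d_i$ are parallel. By (1), these workers leave an error of at least $(m-1)k$.

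*Remark 1:* In a general scheme the adversary can only find workers whose directions are nearly parallel, and this is not enough. Two workers that hold one common subset, with coefficients $(1,0)$ and $(1,\theta)$, determine both of its blocks for every $\theta\ne0$. A lower bound must rule out such cancellations, however large the decoding coefficients are.

## IV. Constructions

### A. Encoding One Block

The first scheme is a variant of the resolvable design codes of [5]. We include the calculation for completeness.

**Proposition 1.** *If $\gamma\mid n$, there is a regular scheme with replication $\gamma$ and dynamic range one such that*
$$\mathrm{Err}_{\mathcal F}(\mathbf B)\le(m-1)k+\frac k{1+\tau}\qquad\text{whenever }|\mathcal F|=f.$$

*Proof.* Let $N=n/\gamma$. Index the subsets by $z\in[N]^\gamma$ and the workers by $(c,a)\in[\gamma]\times[N]$. Worker $(c,a)$ sends the sum of the first blocks of the subsets with $z_c=a$.

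Let $g(z)$ be the number of workers in $\mathcal F$ that hold $z$. For uniform $z$, this is a sum of independent Bernoulli variables with total mean $f/N=\tau$. So $\mathbb Eg^2\le\tau^2+\tau$. If the PS adds the messages and divides by $1+\tau$, the first block contributes
$$k\,\mathbb E\Big(\frac g{1+\tau}-1\Big)^2\le\frac k{1+\tau}$$
to the error. Every other block contributes $k$. ∎

### B. Construction Based on Weighted Dispersers

**Theorem 1.** *Let $0<\varepsilon<1$ and $\delta=\lceil\varepsilon^{-1}\ln(11/\alpha)\rceil$. Suppose that $\gamma\mid n$ and $\gamma\ge2m\delta/\alpha$. Then there is a regular scheme of the form (3), with $k=n\delta/\gamma$ subsets, replication $\gamma$ and dynamic range at most two, such that any $f$ workers determine at least $(1-\varepsilon)k$ partial gradients exactly. Its worst-case normalized error is at most $\varepsilon$.*

*Proof.* Put $N=n/\gamma$ and $g=\lceil f/2\rceil$. The hypothesis on $\gamma$ says that $mk\le f/2$. Index the subsets by $[\delta]\times[N]$. For each $c\in[\delta]$, independently choose a uniform $\gamma$-to-one map $\pi_c:[n]\to[N]$. Give worker $i$ the subsets $(c,\pi_c(i))$. Write $A(G)=\bigcup_{i\in G}A_i$.

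Fix a set $G$ of $g$ workers and a set $S$ of fewer than $(1-\varepsilon)k$ subsets. Let $S$ contain a fraction $x_c$ of $\{c\}\times[N]$. By the AM–GM inequality,
$$\Pr[A(G)\subseteq S]\le\prod_cx_c^{\,g}\le e^{-\varepsilon\delta g}\le(\alpha/11)^g.$$
There are at most $2^k\binom ng\le(4e/\alpha)^g$ pairs $(G,S)$, and $4e<11$. We can therefore fix an assignment in which any $g$ workers hold at least $(1-\varepsilon)k$ subsets.

Draw the nonzero entries of $\mathbf A$ uniformly from $[1,2]$, and the diagonal entries of the $\mathbf D_h$ from any distribution with a density, all independently. The dynamic range is at most two.

Given $\mathcal F$ of size $f$, choose $G\subseteq\mathcal F$ to maximize $|G|-m|A(G)|$. Comparison with $\mathcal F$ gives $|G|\ge f-mk\ge f/2$, so $|A(G)|\ge(1-\varepsilon)k$. Every $S\subseteq A(G)$ meets the assignments of at least $m|S|$ workers of $G$, since otherwise deleting those workers would increase the objective. By Hall's theorem there is an injection $\phi:A(G)\times[m]\to G$ with $j\in A_{\phi(j,h)}$.

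Consider the square submatrix of $\mathbf B$ with rows $A(G)\times[m]$ and columns given by $\phi$. Its determinant is a polynomial in the random entries. For $i=\phi(j,h)$, substitute the $j$th standard basis vector for column $i$ of $\mathbf A$, and the $h$th for $\mathbf d_i$. The submatrix becomes the identity, so the polynomial is not identically zero.

Almost surely, these submatrices are invertible for all $\mathcal F$. The columns indexed by $G$ vanish outside $A(G)$, so they span every vector supported on $A(G)$. Both claims follow. ∎

## V. Lower Bound

Throughout this section and the Appendix, $m\ge2$, the number $\eta\in(0,1/8)$ is rational, and $M$ is an integer with
$$M\ge32\max\{\tau,1\}/\eta.\tag{4}$$
In particular $M\ge256$. Call $\mathcal F\subseteq[n]$ *bad* if
$$|\mathcal F|=f\quad\text{and}\quad\mathrm{Err}_{\mathcal F}(\mathbf B)\ge(1-8\eta)(m-1)k.$$

**Theorem 2.** *Let $m\ge2$, and let $\mathbf B\in\mathbb R^{mk\times n}$ be any scheme satisfying (4). If $f\ge M^3$ and $n/f\ge M^{10mM}$, then a bad set exists.*

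**Theorem 3.** *Let $m\ge2$, and let $\mathbf B$ satisfy (4) and have dynamic range at most $\rho$. If $f\ge8^M$ and $n/f\ge(16^M\rho)^m$, then a bad set exists.*

Repeating every data subset the same number of times, with the same coefficients, multiplies $k$, $\delta$ and all errors by that number. It changes neither $\tau$ nor the dynamic range. We may thus assume that
$$u:=\frac{\eta k}{32f}\ \text{ is an integer with }u\ge2.\tag{5}$$
By (4), $|A_i|\le Mu$ for every $i$.

### A. Certificates for a Bad Set

Call a family of vectors $\mathbf x_i$ *stable* if $\|\sum c_i\mathbf x_i\|^2\ge\sum c_i^2$ for all real $c_i$. If the images of a family under a common linear contraction are stable, then so is the family. This applies in particular to restrictions to a common subset of $[k]$.

**Lemma 1.** *Let $|\mathcal F|=f$, and let $T\subseteq[k]$ have $|T|\le3\eta k$. Either of the following conditions implies that $\mathcal F$ is bad.*

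*(a) $\sum_{i\in\mathcal F}|A_i\setminus T|\le fu$.*

*(b) There are a unit vector $\mathbf e\in\mathbb R^m$ and a stable family of scalar multiples $\mathbf x_i$ of $\mathbf b_i$, $i\in\mathcal F$, such that each sum $\sum_{j\notin T}\mathbf x_i(j)$ is within distance $\sqrt{32u}$ of the line $\mathbb R\mathbf e$.*

*Proof.* In case (a) the workers in $\mathcal F$ hold at most $4\eta k$ subsets, and (2) applies.

In case (b), let $\mathbf e'$ be a unit vector orthogonal to $\mathbf e$. Let $\mathbf y$ be the restriction of $\mathbf{Fe}'$ to $[k]\setminus T$. The matrix $\mathbf C$ with columns $\mathbf x_i$ satisfies $\mathbf C^T\mathbf C\succeq\mathbf I$. Therefore
$$\|\mathbf P_{\mathcal F}\mathbf y\|^2=\mathbf y^T\mathbf C(\mathbf C^T\mathbf C)^{-1}\mathbf C^T\mathbf y\le\|\mathbf C^T\mathbf y\|^2\le32uf=\eta k.$$
Since $\|\mathbf{Fe}'-\mathbf y\|^2\le3\eta k$, we get $\|\mathbf P_{\mathcal F}\mathbf{Fe}'\|^2\le(1+\sqrt3)^2\eta k\le8\eta k$. Now apply (1) with a basis that contains $\mathbf e$. ∎

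The next two lemmas supply the alignment and the stability that condition (b) requires.

**Lemma 2.** *Let $\mathbf v_i\in\mathbb R^m$ for $i\in W$, and let $0<\theta\le1$. There is a unit vector $\mathbf e$ such that $\operatorname{dist}(\mathbf v_i,\mathbb R\mathbf e)\le\theta\|\mathbf v_i\|$ for at least $(\theta/3)^m|W|$ indices $i$.*

*Proof.* By the volume bound, the unit sphere has a $\theta$-net of size at most $(3/\theta)^m$. Apply the pigeonhole principle. ∎

For a positive semidefinite matrix $\mathbf X$, let
$$\Phi(\mathbf X)=\operatorname{tr}\mathbf X(\mathbf I+\mathbf X)^{-1}.$$
This function is monotone and concave on positive semidefinite matrices, and is additive over the blocks of a block diagonal matrix. It satisfies $\Phi(\mathbf{CC}^T)=\Phi(\mathbf C^T\mathbf C)$ and $\Phi(\mathbf X)\ge\operatorname{tr}\mathbf X/(1+\operatorname{tr}\mathbf X)$.

We use the following form of restricted invertibility. A nonzero matrix $\mathbf C$ with $N$ columns has a set of at least $\lfloor\|\mathbf C\|_F^2/(4\|\mathbf C\|_2^2)\rfloor$ columns whose Gram matrix has least eigenvalue at least $\|\mathbf C\|_F^2/(4N)$. This is [12, Theorem 2] with parameter $1/2$, applied to $(\mathbf C^T\mathbf C)^{1/2}$ and the standard basis.

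**Lemma 3.** *Let $W\neq\emptyset$, and suppose that no $f$ of the vectors $\mathbf x_i$, $i\in W$, form a stable family. Then $\mathbf X=\frac f{|W|}\sum_{i\in W}\mathbf x_i\mathbf x_i^T$ satisfies $\Phi(\mathbf X)<4f$.*

*Proof.* Let $\mathbf C$ have columns $(\mathbf I+\mathbf X)^{-1/2}\mathbf x_i$. Then $\mathbf{CC}^T=\frac{|W|}f\mathbf X(\mathbf I+\mathbf X)^{-1}$, so $\|\mathbf C\|_2^2\le|W|/f$. If $\Phi(\mathbf X)\ge4f$, then $\|\mathbf C\|_F^2\ge4|W|$, and restricted invertibility gives $f$ stable columns of $\mathbf C$. Since $(\mathbf I+\mathbf X)^{-1/2}$ is a contraction, the corresponding $\mathbf x_i$ are stable, a contradiction. ∎

### B. Sparse Vectors Without a Stable Subfamily

The key lemma shows that a family of sparse vectors can lack a stable subfamily in only two ways. Either many of the vectors are short outside one small set, or many of their supports meet one much smaller set in at least $u$ places.

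**Lemma 4.** *Assume $f\ge M^3$. For $i$ in a nonempty set $W$, let $\mathbf x_i\in\mathbb R^{mk}$ be supported on a set $S_i\subseteq[k]$ with $|S_i|\le Mu$. At least one of the following holds.*

*(a) Some $f$ of the $\mathbf x_i$ form a stable family.*

*(b) There is $Y\subseteq[k]$ with $|Y|\le\eta k$ such that $\sum_{j\notin Y}\|\mathbf x_i(j)\|^2\le16$ for at least $|W|/4$ indices $i$.*

*(c) There is $U\subseteq[k]$ with $|U|\le\eta k/M$ such that $|S_i\cap U|\ge u$ for at least $M^{-4}|W|$ indices $i$.*

*Proof.* Assume that (a) and (b) fail. Define $\mathbf X$ as in Lemma 3, so that $\Phi(\mathbf X)<4f$. Put $\lambda=1/(8u)=4f/(\eta k)$. For an $mk\times mk$ matrix $\mathbf K$, write $\mathbf K_{jj'}$ for the $m\times m$ submatrix indexed by components $j,j'$. Write $\mathbf K_S$ for the principal submatrix on the components in $S$.

*Step 1: Scaling the components.* For $\mathbf t\in[0,\infty)^k$, let $\boldsymbol\Omega$ be the diagonal matrix that multiplies component $j$ by $e^{-t_j/2}$. Put
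$$\mathbf X'=\boldsymbol\Omega\mathbf X\boldsymbol\Omega,\qquad\mathbf K=\mathbf X'(\mathbf I+\mathbf X')^{-1},\qquad\Psi(\mathbf t)=\ln\det(\mathbf I+\mathbf X')+\lambda\sum_jt_j.$$
Since $\Psi(\mathbf t)\ge\lambda\sum t_j$, the function $\Psi$ has a minimizer, which we fix. We have $\partial\Psi/\partial t_j=\lambda-\operatorname{tr}\mathbf K_{jj}$. The optimality conditions give
$$\operatorname{tr}\mathbf K_{jj}\le\lambda\quad\text{for all }j,\tag{6}$$
with equality on $Y=\{j:t_j>0\}$. Moreover,
$$\operatorname{tr}\mathbf K=\Phi(\mathbf X^{1/2}\boldsymbol\Omega^2\mathbf X^{1/2})\le\Phi(\mathbf X)<4f.$$
Hence $|Y|\le4f/\lambda=\eta k$.

Let $\mathbf y_i=\boldsymbol\Omega\mathbf x_i$. Since $\mathbf I-\mathbf K=(\mathbf I+\mathbf X')^{-1}$,
$$\frac1{|W|}\sum_{i\in W}\mathbf y_i^T(\mathbf I-\mathbf K)\mathbf y_i=\frac{\operatorname{tr}\mathbf K}f<4.$$
So at least half of the indices have $\mathbf y_i^T(\mathbf I-\mathbf K)\mathbf y_i\le8$. The vectors $\mathbf x_i$ and $\mathbf y_i$ agree outside $Y$. As (b) fails, fewer than $|W|/4$ indices have $\|\mathbf y_i\|^2\le16$. Thus at least $|W|/4$ indices have $\mathbf y_i^T\mathbf K\mathbf y_i>\|\mathbf y_i\|^2/2$. For these indices,
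$$\|\mathbf K_{S_i}\|_2>1/2.\tag{7}$$

*Step 2: Finding clusters.* Define
$$Q(j)=\{j':\|\mathbf K_{jj'}\|_2\ge1/(4Mu)\}.$$
As $\mathbf K^2\preceq\mathbf K$, (6) gives $\sum_{j'}\|\mathbf K_{jj'}\|_F^2\le\lambda$. Therefore $|Q(j)|\le2M^2u$. Positive semidefiniteness and (6) also give $\|\mathbf K_{jj'}\|_2\le\lambda$.

Let $S=S_i$ satisfy (7). Call $j\in S$ a *center* of $S$ if $|Q(j)\cap S|\ge u$. We claim that $S$ has at least $u$ centers.

Suppose instead that the set $C$ of centers has fewer than $u$ elements. Then $\|\mathbf K_C\|_2\le\operatorname{tr}\mathbf K_C\le u\lambda=1/8$. For $j\in S\setminus C$,
$$\sum_{j'\in S\setminus C}\|\mathbf K_{jj'}\|_2\le u\lambda+\frac{Mu}{4Mu}=\frac38.$$
The block Schur test for symmetric matrices gives $\|\mathbf K_{S\setminus C}\|_2\le3/8$. The norm of a positive semidefinite $2\times2$ block matrix is at most the sum of the norms of its diagonal blocks. So $\|\mathbf K_S\|_2\le1/2$, contrary to (7). This proves the claim.

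*Step 3: Sampling clusters.* Draw $N=\lfloor16f/M^3\rfloor\ge8f/M^3$ independent uniform elements $j$ of $[k]$. Let $U$ be the union of their sets $Q(j)$. By (5),
$$|U|\le2M^2uN\le\eta k/M.$$
If $S_i$ satisfies (7), then $|S_i\cap U|\ge u$ whenever one of its centers is drawn. Since $Nu/k\le1$, this has probability at least
$$1-e^{-Nu/k}\ge\frac{Nu}{2k}\ge\frac\eta{8M^3}\ge\frac4{M^4}.$$
At least $|W|/4$ indices satisfy (7), so some outcome satisfies (c). ∎

### C. Proof of Theorem 2

The coefficients of a worker may lie on many different scales. We therefore follow its components in decreasing order of norm, $u$ at a time. Alternatives (b) and (c) of Lemma 4 each let the adversary advance by $u$ components, at the cost of a factor $M^{O(m)}$ in the number of available workers. This can happen at most $2M$ times.

For each $i$, fix an ordering of $A_i$ in which $\|\mathbf b_i(j)\|$ is nonincreasing. For $0\le r\le M$, let $H_i(r)$ consist of the first $\min\{ru,|A_i|\}$ elements. Thus $H_i(M)=A_i$. Put $\beta=M^{-5m}$.

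A *state* is a tuple $(W,U,Y,q,r)$, with $W\subseteq[n]$, $U,Y\subseteq[k]$ and integers $q\ge0$ and $0\le r\le M$, such that:

1. $|W|\ge\beta^{q+r}n$.
2. $|U|\le q\eta k/M$, and $|A_i\cap U|\ge qu$ for all $i\in W$.
3. $|Y|\le\eta k$, and $|H_i(r)\setminus(U\cup Y)|\le u$ for all $i\in W$.

The tuple $([n],\emptyset,\emptyset,0,0)$ is a state. In any state $W$ is nonempty, so condition 2 forces $q\le M$. Fix a state that maximizes $q+r$. It has $|U|\le\eta k$ and $|W|\ge\beta^{2M}n\ge f$.

*Claim 1:* Suppose that Lemma 4 is applied to a set $W'\subseteq W$ with $|W'|\ge M^4\beta|W|$ and with $S_i=A_i\setminus U$. Then alternative (c) cannot occur.

Indeed, (c) would give a set $U'$ of size at most $\eta k/M$, and a set $W''$ of at least $\beta|W|$ workers with $|(A_i\setminus U)\cap U'|\ge u$. Then $(W'',U\cup U',Y,q+1,r)$ would be a state, contrary to maximality.

If $r=M$, any $f$ workers of $W$ form a bad set by Lemma 1(a) with $T=U\cup Y$. So assume $r<M$. Divide $\mathbf b_i$ by the least norm of its components on $H_i(r+1)$, and call the result $\mathbf z_i$. If $\mathbf b_i=\mathbf 0$, put $\mathbf z_i=\mathbf 0$. Then
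$$\|\mathbf z_i(j)\|\ge1\ \text{ for }j\in H_i(r+1),\qquad\|\mathbf z_i(j)\|\le1\ \text{ otherwise}.\tag{8}$$

*Step 1: Removing the large components.* Apply Lemma 4 on $W$ to the restrictions of $\mathbf z_i/(M\sqrt u)$ to $[k]\setminus(U\cup Y)$. Claim 1 excludes (c).

Suppose that (a) holds. Then the vectors $\mathbf z_i/(M\sqrt u)$ are stable on some set $\mathcal F\subseteq W$ of size $f$. Let
$$T_0=U\cup Y\cup\bigcup_{i\in\mathcal F}H_i(r+1).$$
By condition 3, $|T_0|\le2\eta k+2uf\le3\eta k$. By (8), each sum $\sum_{j\notin T_0}\mathbf z_i(j)/(M\sqrt u)$ with $i\in\mathcal F$ has norm at most $\sqrt u$. So $\mathcal F$ is bad by Lemma 1(b), with any $\mathbf e$.

We may therefore assume (b). It gives a set $Y_1$ of size at most $\eta k$ and a set $W_1\subseteq W$ of size at least $|W|/4$. With $T=U\cup Y\cup Y_1$, we have $|T|\le3\eta k$ and
$$\sum_{j\notin T}\|\mathbf z_i(j)\|^2\le16M^2u\qquad(i\in W_1).$$

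*Step 2: Aligning the workers.* For $i\in W_1$, let $\mathbf v_i=\sum_{j\notin T}\mathbf z_i(j)$. By Cauchy–Schwarz, $\|\mathbf v_i\|\le4M^{3/2}u$. Lemma 2 with $\theta=M^{-2}$ gives a unit vector $\mathbf e$ and a set $W_2\subseteq W_1$ with
$$\operatorname{dist}(\mathbf v_i,\mathbb R\mathbf e)\le4u/\sqrt M\le u\qquad(i\in W_2).\tag{9}$$
Since $4\cdot3^m\le M^m\le M^{3m-4}$, its size satisfies
$$|W_2|\ge\tfrac14(3M^2)^{-m}|W|\ge M^4\beta|W|.$$

*Step 3: Finding a stable family among the aligned workers.* Apply Lemma 4 on $W_2$ to the restrictions of $4\mathbf z_i/\sqrt u$ to $[k]\setminus U$. Claim 1 again excludes (c).

Suppose that (b) holds. Then there are $Y_2$ with $|Y_2|\le\eta k$ and $W_3\subseteq W_2$ with $|W_3|\ge|W_2|/4\ge\beta|W|$ such that
$$\sum_{j\notin U\cup Y_2}\|\mathbf z_i(j)\|^2\le u\qquad(i\in W_3).$$
By (8), $|H_i(r+1)\setminus(U\cup Y_2)|\le u$ for these workers. Hence $(W_3,U,Y_2,q,r+1)$ is a state, contrary to maximality. Here $Y_2$ replaces $Y$, so the sizes of these sets do not accumulate.

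Thus (a) holds, and the vectors $4\mathbf z_i/\sqrt u$ are stable on some $\mathcal F\subseteq W_2$ of size $f$. By (9), their component sums outside $T$ lie within $4\sqrt u\le\sqrt{32u}$ of $\mathbb R\mathbf e$. By Lemma 1(b), $\mathcal F$ is bad. ∎

Theorem 3 is proved in the Appendix.

*Remark 2:* A nonlinear decoder does not escape these bounds. If the entries of $\mathbf Z$ are independent standard Gaussians, then $\mathbf Z\mathbf P_{\mathcal F}\mathbf F$ is the conditional expectation of $\mathbf{ZF}$ given the received messages. Every decoder then has mean squared error at least $(d/m)\,\mathrm{Err}_{\mathcal F}(\mathbf B)$.

## VI. Optimal Replication

Let $\alpha\in(0,1)$ be rational. For each $n$ with $\alpha n$ an integer, take the infimum of the worst-case normalized error over all $k$ and all schemes with $n\delta/k\le\gamma$. Let $E_m(\alpha,\gamma)$ be the limit inferior of this quantity as $n\to\infty$, and put
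$$\Gamma_m(\alpha,\varepsilon)=\inf\{\gamma:E_m(\alpha,\gamma)\le\varepsilon\}.$$
Define $\Gamma_m^\rho$ in the same way using only schemes of dynamic range at most $\rho$.

**Corollary 1.** *Fix $m\ge1$ and $\varepsilon\in(0,1)$. Let $\alpha\to0$ and $\ell=\ln(1/\alpha)$. The implied constants below depend only on $m$ and $\varepsilon$.*

1. *If $\varepsilon>1-1/m$, then $\Gamma_m(\alpha,\varepsilon)=\Theta(1/\alpha)$.*
2. *If $\varepsilon<1-1/m$, then $\Gamma_m(\alpha,\varepsilon)$ is $\Omega\big(\ell/(\alpha\ln\ell)\big)$ and $O(\ell/\alpha)$.*
3. *If $\varepsilon<1-1/m$ and $2\le\rho\le\alpha^{-1/(2m)}$, then $\Gamma_m^\rho(\alpha,\varepsilon)=\Theta(\ell/\alpha)$.*
4. *If $\alpha\gamma\to\infty$ and $\alpha\gamma=o(\ell/\ln\ell)$, then $E_m(\alpha,\gamma)\to1-1/m$.*

*Proof.* Part 1 follows from (2) and Proposition 1. The upper bounds in parts 2 and 3 follow from Theorem 1.

For the lower bounds, choose a rational $\eta>0$ with $(1-8\eta)(1-1/m)>\varepsilon$, and let $M=\lceil32\max\{\alpha\gamma,1\}/\eta\rceil$. The conditions on $f$ in Theorems 2 and 3 hold for all large $n$. Let $c>0$ be small in terms of $m$ and $\eta$, and let $\alpha$ be small.

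If $\alpha\gamma\le c\ell/\ln\ell$, then $10mM\ln M\le\ell$, and Theorem 2 applies. If $\alpha\gamma\le c\ell$, then $16^{mM}\le\alpha^{-1/2}$, and Theorem 3 applies for $\rho\le\alpha^{-1/(2m)}$. This proves parts 2 and 3.

In part 4, Proposition 1 with replication $\lfloor\gamma\rfloor$ gives the upper bound. Part 2, applied to every $\varepsilon<1-1/m$, gives the lower bound. ∎

## VII. Conclusions and Future Work

When a small, adversarially chosen fraction of the workers responds, shortening the messages by a fixed factor $m\ge2$ in the model of [1] costs more than any constant factor in replication. The optimal error stays near $1-1/m$ while $1\ll\alpha\gamma\ll\ell/\ln\ell$, and it tends to zero once $\alpha\gamma\gg\ell$.

For unrestricted coefficients, we have not closed the gap of $\ln\ell$ between these thresholds. Theorem 3 shows that a scheme that improves the order of Theorem 1 must have dynamic range at least polynomial in $1/\alpha$. Our constants are large, so the lower bounds describe the scaling in $\alpha$ and give no numerical information for small clusters. They also assume one linear combination per worker and stragglers chosen with knowledge of $\mathbf B$. They do not cover finer partitions of the gradient with several messages per worker. The optimal dependence on $m$ and $\varepsilon$ in this model is a further question.

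## References

[1] S. Munim and A. Ramamoorthy, "Communication-efficient approximate gradient coding," arXiv:2603.22514, 2026.

[2] R. Tandon, Q. Lei, A. G. Dimakis, and N. Karampatziakis, "Gradient coding: Avoiding stragglers in distributed learning," *ICML*, 2017.

[3] M. Ye and E. Abbe, "Communication-computation efficient gradient coding," *ICML*, 2018.

[4] N. Raviv, I. Tamo, R. Tandon, and A. G. Dimakis, "Gradient coding from cyclic MDS codes and expander graphs," *IEEE Trans. Inf. Theory*, vol. 66, 2020.

[5] S. Kadhe, O. O. Koyluoglu, and K. Ramchandran, "Gradient coding based on block designs for mitigating adversarial stragglers," *ISIT*, 2019.

[6] M. Glasgow and M. Wootters, "Approximate gradient coding with optimal decoding," *IEEE J. Sel. Areas Inf. Theory*, vol. 2, 2021.

[7] Y. Jiang, W. Zhang, and L. Wang, "Probabilistic gradient coding via structure-preserving sparsification," arXiv:2604.10374, 2026.

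[8] H. Song and W. Choi, "Communication-efficient approximate gradient coding for distributed learning in heterogeneous systems," arXiv:2605.15890, 2026.

[9] S. Munim and A. Ramamoorthy, "Communication-efficient distributed training via ring-based coded approximate all-reduce," arXiv:2609.23898, 2026.

[10] S. Sarmasarkar, V. Lalitha, and N. Karamchandani, "On gradient coding with partial recovery," arXiv:2102.10163, 2021.

[11] J. Radhakrishnan and A. Ta-Shma, "Bounds for dispersers, extractors, and depth-two superconcentrators," *SIAM J. Discrete Math.*, vol. 13, 2000.

[12] D. A. Spielman and N. Srivastava, "An elementary proof of the restricted invertibility theorem," *Israel J. Math.*, vol. 190, 2012; arXiv:0911.1114.

[13] M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, and A. Sidford, "Uniform sampling for matrix approximation," *ITCS*, 2015.

[14] J. Forster, "A linear lower bound on the unbounded error probabilistic communication complexity," *J. Comput. Syst. Sci.*, vol. 65, 2002.

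[15] R. Alweiss, S. Lovett, K. Wu, and J. Zhang, "Improved bounds for the sunflower lemma," *Ann. of Math.*, vol. 194, 2021.

[16] L. Beretta, S. Bombari, M. Glasgow, R. A. Meyer, K. Shin, and D. P. Woodruff, "Optimal injectivity of the SparseStack," arXiv:2611.12867, 2026.

[17] B. Gärtner and E. Welzl, "A simple sampling lemma: Analysis and applications in geometric optimization," *Discrete Comput. Geom.*, vol. 25, 2001.

[18] J. Edmonds, "Systems of distinct representatives and linear algebra," *J. Res. Nat. Bur. Standards*, vol. 71B, 1967.

## Appendix: Proof of Theorem 3

Scaling a column does not change the error, so assume that every nonzero component of every $\mathbf b_i$ has norm in $[1,\rho]$. The vectors $\mathbf v_i=\sum_j\mathbf b_i(j)$ then have norm at most $\rho Mu$. Lemma 2 with $\theta=3\cdot4^{-M}/\rho$ gives a unit vector $\mathbf e$ and a set $W$ with
$$|W|\ge(4^M\rho)^{-m}n\ge16^Mf,\qquad\operatorname{dist}(\mathbf v_i,\mathbb R\mathbf e)\le3\cdot4^{-M}Mu\quad(i\in W).$$

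Put $\nu^2=4^{-M}\eta u/64$ and $\mathbf x_i=\mathbf b_i/\nu$. Since $\eta\ge32/M$,
$$\operatorname{dist}(\mathbf v_i/\nu,\mathbb R\mathbf e)^2\le18\cdot4^{-M}M^3u\le32u.$$
If some $f$ of the $\mathbf x_i$, $i\in W$, are stable, Lemma 1(b) with $T=\emptyset$ finishes the proof. Otherwise, let $\mathbf C$ have columns $\sqrt{f/|W|}\,\mathbf x_i$ for $i\in W$. Lemma 3 gives $\Phi(\mathbf C^T\mathbf C)<4f$. We will use this to verify the condition of Lemma 1(a).

Let $U$ be the set of $j$ that belong to $A_i$ for more than $M|W|/(32f)$ workers $i\in W$. Counting incidences gives $|U|\le32fu=\eta k$. Form a random set $J\subseteq[k]\setminus U$ by including each element independently with probability $1/u$. Let $W_J=\{i\in W:A_i\cap J=\emptyset\}$ and $N=|W_J|$.

*Many workers avoid $J$.* Since $u\ge2$,
$$\mathbb EN\ge(1-1/u)^{Mu}|W|\ge4^{-M}|W|.$$
Let $w=|(A_i\cap A_{i'})\setminus U|$. The indicators of $i\in W_J$ and $i'\in W_J$ have covariance
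$$\Pr[i,i'\in W_J]\big(1-(1-1/u)^w\big)\le\Pr[i\in W_J]\,w/u.$$
Summing over $i,i'\in W$ and using the definition of $U$ gives $\operatorname{Var}N\le\mathbb EN\cdot M^2|W|/(32f)$. By Chebyshev's inequality and $f\ge8^M$,
$$\Pr\big[N<4^{-M}|W|/2\big]\le\frac{M^24^M}{8f}\le\frac18.\tag{10}$$

*These workers concentrate on few subsets.* Put $N_0=4^{-M}|W|u/(2k)$. Let $Y$ be the set of $j\notin U$ for which at least $N_0$ workers $i\in W$ satisfy $j\in A_i$ and $A_i\cap J\subseteq\{j\}$. The event $j\in Y$ is independent of the event $j\in J$. Hence
$$\mathbb E|Y|=u\,\mathbb E|Y\cap J|.$$

Let $\mathbf C_J$ be obtained by restricting each column of $\mathbf C$ to $J$. Write $u\mathbf C_J\mathbf C_J^T$ as a sum over workers, and keep only the terms with $|A_i\cap J|=1$. The resulting matrix is block diagonal, and is at most $u\mathbf C_J\mathbf C_J^T$ in the semidefinite order. For each $j\in Y\cap J$, its $j$th block has trace at least
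$$u\cdot\frac f{|W|}\cdot\frac{N_0}{\nu^2}=1.$$
Each such block contributes at least $1/2$ to $\Phi$, so $|Y\cap J|\le2\Phi(u\mathbf C_J^T\mathbf C_J)$. We also have $\mathbb E[u\mathbf C_J^T\mathbf C_J]\preceq\mathbf C^T\mathbf C$. Concavity and monotonicity of $\Phi$ now give
$$\mathbb E|Y|\le2u\,\Phi(\mathbf C^T\mathbf C)\le8uf=\eta k/4.\tag{11}$$

By (10), (11) and Markov's inequality, some $J$ has both $|Y|\le\eta k$ and $N\ge4^{-M}|W|/2\ge f$. Fix it and let $T=U\cup Y$. Each $j\notin T$ is held by fewer than $N_0$ workers of $W_J$. Therefore
$$\sum_{i\in W_J}|A_i\setminus T|\le kN_0\le Nu.$$
The $f$ workers of $W_J$ with the smallest values of $|A_i\setminus T|$ satisfy the condition of Lemma 1(a), so they form a bad set. ∎
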